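# A Short Proof of the Formulas for the Lipschitz Modulus of the Optimal Value in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite linear program with a fixed constraint matrix, and its optimal value function restricted to the solvable problems. Gisbert, Cánovas, Parra and Toledo computed the Lipschitz modulus of this function under right-hand side perturbations. For perturbations of the objective, and for both perturbations together, they gave lower and upper estimates, the upper ones being exact when the nominal optimal set is bounded. We prove all these results by one argument, which uses only linear programming duality and optimal bases. It gives the three moduli exactly at every solvable problem. As in their work, the variables carry an arbitrary norm, the objective its dual norm, the right-hand side the supremum norm, and joint perturbations the maximum of the last two. In this setting the joint modulus is always the sum of the two partial ones.

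**Keywords** Lipschitz modulus · Optimal value · Linear programming · Optimal bases · Duality

**Mathematics Subject Classification** 90C31 · 90C05 · 49K40

## 1 Introduction

This paper concerns the local rate of variation of the optimal value in linear programming (LP). The constraint matrix is fixed, and we perturb the right-hand side (RHS), the objective vector (*c-perturbations*), or both (*canonical perturbations*). Only solvable problems are compared, so the object of study is the optimal value function restricted to its domain, $\vartheta^R$. The nominal problem may lie on the boundary of this domain.

Gisbert, Cánovas, Parra and Toledo [1] found the Lipschitz modulus of $\vartheta^R$ under RHS perturbations. They estimated it from both sides in the other two settings, and showed that the upper estimates are exact when the nominal optimal set is bounded. Their main result, on canonical perturbations, consists of [1, Theorems 5.1 and 5.2].

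Their proof rests on their earlier study of calmness [2]. The upper estimate is obtained by making the calmness bounds of [2] uniform in a neighborhood, and then passing to a Lipschitz constant through the continuity of $\vartheta^R$ and a theorem of Li [3]. The lower estimates come from separate constructions, which use the Painlevé–Kuratowski convergence of optimal sets and further lemmas from [2].

Our proof needs none of these tools. Weak duality bounds the difference of two optimal values, and the bound is an equality when the two problems share an optimal basis. The inequality gives the upper estimate of the modulus. The equality gives the matching lower estimate, because the problems for which a given basis is optimal form a cone whose differences fill all admissible directions. The three settings are treated at once, and no boundedness assumption is needed.

The closest later work we know is that of Cánovas, Gisbert, Klatte and Parra [4]. By projecting balls orthogonally onto subspaces, they improve the lower estimate for $c$-perturbations and obtain the exact modulus when the feasible set has extreme points or the norm is Euclidean. They also study global moduli, which we do not consider. (This account follows the abstract of [4]; we have not compared its proofs with ours.) For RHS perturbations, an approach through subdifferentials is given in [5, Section 6]. We are not aware of an earlier exact formula for $c$-perturbations or canonical perturbations that covers every norm and every solvable problem.

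The ingredients of the proof are classical. The regions on which a basis stays optimal belong to parametric LP; see Walkup and Wets [6] and Gal and Nedoma [7]. Our inequality is the saddle point estimate familiar from the theory of marginal values; see Williams [8]. The idea that the local behavior of a piecewise smooth function is governed by its full-dimensional pieces is also standard [9]. Our contribution is to show that these ingredients suffice, even for degenerate problems on the boundary of the domain.

Section 2 fixes the model, states the results of [1] and lists the textbook facts we use. Section 3 contains the proof of the exact formulas (Theorem 3.1) and deduces the results of [1]. Section 4 is a complement, which recovers the assertions of [1] on calmness. Section 5 concludes.

## 2 Preliminaries and Main Goals

### 2.1 The Parameterized Model

Let $A$ be a fixed $m\times n$ matrix with rows $a_t'$, $t\in T:=\{1,\dots,m\}$, where the prime denotes transposition. We identify the problem

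$$
\pi:\quad \text{minimize } c'x \quad\text{subject to } Ax\le b
$$

with the pair $(c,b)\in\mathbb R^n\times\mathbb R^T$. The space of variables has an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and

$$
\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}.
$$

We write $\vartheta(\pi)$ for the optimal value, $\mathcal F^{\rm op}(\pi)$ for the optimal set, and $\Pi$ for the set of *solvable* problems, those with $\mathcal F^{\rm op}(\pi)\ne\emptyset$. We also put

$$
L:=\operatorname{span}\{a_t:t\in T\},\qquad T_b(x):=\{t\in T:a_t'x=b_t\}.
$$

Thus $L^\perp=\ker A$. The span and the convex cone generated by the empty family are both $\{0_n\}$.

Fix a nominal problem $\bar\pi=(\bar c,\bar b)\in\Pi$. The three functions of interest are

$$
\vartheta^R:=\vartheta|_\Pi,\qquad \vartheta^R_{\bar c}:=\vartheta^R(\bar c,\cdot),\qquad \vartheta^R_{\bar b}:=\vartheta^R(\cdot,\bar b),
$$

each defined wherever the corresponding problem is solvable.

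### 2.2 Main Goals

Let $f$ be a real function on a subset $Z$ of a normed space, and let $\bar z\in Z$. A number $\kappa\ge0$ is a *Lipschitz constant* of $f$ at $\bar z$ if

$$
|f(z)-f(\tilde z)|\le\kappa\|z-\tilde z\|\quad\text{for all } z,\tilde z\in Z \text{ near } \bar z.
$$

The infimum of these constants is the *Lipschitz modulus* $\operatorname{lip}f(\bar z)$. Requiring the inequality only for $\tilde z=\bar z$ defines the *calmness modulus* $\operatorname{clm}f(\bar z)\le\operatorname{lip}f(\bar z)$.

The dual of $\pi$ is to maximize $-b'\lambda$ subject to $A'\lambda=-c$ and $\lambda\ge0$. For $\pi\in\Pi$, let $\Lambda(\pi)$ be the set of *basic* dual optimal solutions, that is, those for which the vectors $a_t$ with $\lambda_t>0$ are linearly independent. Following [1], let

$$
\mathcal E^{\rm op}(\pi):=\operatorname{extr}\big(\mathcal F^{\rm op}(\pi)\cap L\big),
$$

where extr denotes the set of extreme points. Both sets are nonempty and finite (see Sect. 2.3 and Lemma 3.1). Define

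$$
k^+:=\max_{\lambda\in\Lambda(\bar\pi)}\|\lambda\|_1,\qquad
\rho:=\max_{x\in\mathcal E^{\rm op}(\bar\pi)}d(x,L^\perp),
\tag{1}
$$

where $d$ is the distance induced by $\|\cdot\|$. For $X\subset\mathbb R^n$, write $e(X,0_n):=\sup_{x\in X}\|x\|$. Our goal is the following statement.

**Theorem 2.1** [1, Theorems 3.1, 4.1, 5.1 and 5.2] *Let $\bar\pi\in\Pi$. Then $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)=k^+$, and*

$$
d(0_n,\mathcal F^{\rm op}(\bar\pi))\le \operatorname{lip}\vartheta^R_{\bar b}(\bar c)\le e(\mathcal E^{\rm op}(\bar\pi),0_n),
$$

$$
k^++d(0_n,\mathcal F^{\rm op}(\bar\pi))\le \operatorname{lip}\vartheta^R(\bar\pi)\le k^++e(\mathcal E^{\rm op}(\bar\pi),0_n).
$$

*If $\mathcal F^{\rm op}(\bar\pi)$ is bounded, both upper estimates are equalities, and $e(\mathcal E^{\rm op}(\bar\pi),0_n)=e(\mathcal F^{\rm op}(\bar\pi),0_n)$.*

### 2.3 Textbook Background

Section 3 uses only the following four facts. See [10, Chapters 7 and 8] for the first three and [11, Section 5.8] for the last.

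- **(F1) LP duality.** A problem $\pi=(c,b)$ is solvable if and only if it and its dual are feasible; in particular, $c\in L$ in that case. Feasible solutions $x$ and $\lambda$ of the two problems satisfy $c'x\ge-b'\lambda$. They are both optimal if and only if $\lambda$ vanishes outside $T_b(x)$, and then $\vartheta(\pi)=c'x=-b'\lambda$. The dual of a solvable problem is solvable.
- **(F2) Carathéodory's theorem.** A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.
- **(F3) Vertices.** A nonempty polyhedron containing no line has an extreme point. A point of a polyhedron is extreme if and only if the normals of its active constraints span the ambient space.
- **(F4) Distance to a subspace.** $d(x,L^\perp)=\max\{u'x:u\in L,\ \|u\|_*\le1\}$.

Let $\pi\in\Pi$. By (F1) and (F2), $\Lambda(\pi)\neq\emptyset$. Since $c\in L$, the optimal set is invariant under translations by $L^\perp$. Hence $\mathcal F^{\rm op}(\pi)\cap L$ is a nonempty face of the polyhedron $\{x\in L:Ax\le b\}$, which contains no line. Applying (F3) in the space $L$ gives

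$$
\mathcal E^{\rm op}(\pi)=\big\{x\in\mathcal F^{\rm op}(\pi)\cap L:\ \operatorname{span}\{a_t:t\in T_b(x)\}=L\big\}\neq\emptyset.
\tag{2}
$$

**Remark 2.1** In [1], $k^+$ is defined through the multipliers of the minimal sets $D\subset T_{\bar b}(x)$ with $-\bar c\in\operatorname{cone}\{a_t:t\in D\}$, where $x$ is optimal. These multipliers are exactly the elements of $\Lambda(\bar\pi)$. Indeed, a minimal $D$ indexes independent vectors by (F2). Conversely, independence makes the coefficients unique, so the support of any $\lambda\in\Lambda(\bar\pi)$ is minimal.

## 3 Lipschitz Modulus Under RHS, *c*- and Canonical Perturbations

Call $J\subset T$ a *basis* if $(a_t)_{t\in J}$ is a basis of $L$. Each basis defines two linear maps:

- for $b\in\mathbb R^T$, $x_J(b)$ is the unique $x\in L$ with $a_t'x=b_t$ for all $t\in J$;
- for $c\in L$, $\lambda_J(c)$ is the unique $\lambda\in\mathbb R^T$ that vanishes outside $J$ and satisfies $A'\lambda=-c$.

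Consider the closed convex cones

$$
C_J:=\{c\in L:\lambda_J(c)\ge0\},\qquad B_J:=\{b\in\mathbb R^T:Ax_J(b)\le b\},\qquad K_J:=C_J\times B_J .
$$

For $\pi\in K_J$, the points $x_J(b)$ and $\lambda_J(c)$ are feasible and complementary, so they are optimal by (F1). In particular, $K_J\subset\Pi$.

**Lemma 3.1**

(i) *For every $\pi=(c,b)\in\Pi$,*

$$
\{(x_J(b),\lambda_J(c)):J \text{ is a basis with }\pi\in K_J\}=\mathcal E^{\rm op}(\pi)\times\Lambda(\pi).
$$

*In particular, the cones $K_J$ cover $\Pi$.*

(ii) *For every basis $J$, we have $C_J-C_J=L$ and $B_J-B_J=\mathbb R^T$.*

*Proof* (i) The inclusion $\subset$ follows from (2) and the definition of $\Lambda(\pi)$. Conversely, let $(x,\lambda)\in\mathcal E^{\rm op}(\pi)\times\Lambda(\pi)$. The support of $\lambda$ indexes independent vectors and lies in $T_b(x)$ by (F1). By (2), it extends to a basis $J\subset T_b(x)$. Then $x=x_J(b)$, $\lambda=\lambda_J(c)$ and $\pi\in K_J$.

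(ii) The cone $C_J$ is generated by the basis $(-a_t)_{t\in J}$ of $L$, which gives the first equality. Given $v\in\mathbb R^T$, let $s$ be the coordinatewise positive part of $Ax_J(v)-v$. It vanishes on $J$, so $x_J(s)=0_n$. Hence both $s$ and $v+s$ belong to $B_J$, and $v$ is their difference. □

**Lemma 3.2** *If $\pi=(c,b)\in K_J$ and $\tilde\pi=(\tilde c,\tilde b)\in K_I$, then*

$$
\vartheta(\pi)-\vartheta(\tilde\pi)\le(c-\tilde c)'x_I(\tilde b)-(b-\tilde b)'\lambda_J(c),
\tag{3}
$$

*with equality if $I=J$.*

*Proof* Put $x=x_I(\tilde b)$ and $\lambda=\lambda_J(c)$. Since $\vartheta(\pi)=-b'\lambda$ and $\vartheta(\tilde\pi)=\tilde c'x$, the right side minus the left side equals

$$
c'x+\tilde b'\lambda=\lambda'(\tilde b-Ax)\ge0.
$$

Here $\lambda$ vanishes outside $J$ and $\tilde b-Ax$ vanishes on $I$, so the product is zero if $I=J$. □

**Theorem 3.1** *For every $\bar\pi\in\Pi$, with $k^+$ and $\rho$ as in (1),*

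$$
\operatorname{lip}\vartheta^R_{\bar c}(\bar b)=k^+,\qquad
\operatorname{lip}\vartheta^R_{\bar b}(\bar c)=\rho,\qquad
\operatorname{lip}\vartheta^R(\bar\pi)=k^++\rho .
$$

*Proof* These are the moduli at $\bar\pi$ of the restriction of $\vartheta$ to $\Pi\cap(\bar\pi+V)$, where $V$ is $\{0_n\}\times\mathbb R^T$, $L\times\{0_m\}$ or $L\times\mathbb R^T$, respectively. Fix one such $V$ and put

$$
N(x,\lambda):=\max\{u'x-v'\lambda:(u,v)\in V,\ \|(u,v)\|\le1\}.
$$

By (F4), this continuous function equals $\|\lambda\|_1$, $d(x,L^\perp)$ or their sum, respectively. We must therefore show that the modulus equals

$$
M:=\max\{N(x,\lambda):(x,\lambda)\in\mathcal E^{\rm op}(\bar\pi)\times\Lambda(\bar\pi)\}.
$$

*Upper estimate.* Let $\pi,\tilde\pi\in\Pi\cap(\bar\pi+V)$, and choose bases with $\pi\in K_J$ and $\tilde\pi\in K_I$. By (3),

$$
\vartheta(\pi)-\vartheta(\tilde\pi)\le N\big(x_I(\tilde b),\lambda_J(c)\big)\,\|\pi-\tilde\pi\|.
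$$

There are finitely many cones and they are closed, so $K_I$ and $K_J$ contain $\bar\pi$ once $\pi$ and $\tilde\pi$ are close enough to it. Lemma 3.1(i) then gives $N(x_I(\bar b),\lambda_J(\bar c))\le M$. Given $\eta>0$, continuity for each of the finitely many pairs $(I,J)$ yields $N(x_I(\tilde b),\lambda_J(c))\le M+\eta$ for $\pi,\tilde\pi$ near $\bar\pi$. Since $\pi$ and $\tilde\pi$ can be exchanged, $M+\eta$ is a Lipschitz constant.

*Lower estimate.* Choose $(x,\lambda)$ attaining $M$, and $(u,v)$ attaining $N(x,\lambda)$. By Lemma 3.1(i), there is a basis $J$ with $\bar\pi\in K_J$, $x=x_J(\bar b)$ and $\lambda=\lambda_J(\bar c)$. By Lemma 3.1(ii), writing a zero component as $0-0$, we have $(u,v)=w-\tilde w$ with $w,\tilde w\in K_J\cap V$. For $\varepsilon>0$, the problems

$$
(c_\varepsilon,b_\varepsilon):=\bar\pi+\varepsilon w,\qquad
(\tilde c_\varepsilon,\tilde b_\varepsilon):=\bar\pi+\varepsilon\tilde w
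$$

lie in $K_J\cap(\bar\pi+V)$, at distance at most $\varepsilon$ from each other. By the equality case of (3), any Lipschitz constant $\kappa$ satisfies, for small $\varepsilon$,

$$
\kappa\ge\frac{\vartheta(c_\varepsilon,b_\varepsilon)-\vartheta(\tilde c_\varepsilon,\tilde b_\varepsilon)}{\varepsilon}
=u'x_J(\tilde b_\varepsilon)-v'\lambda_J(c_\varepsilon).
$$

As $\varepsilon\downarrow0$, the right side tends to $u'x-v'\lambda=M$. □

*Proof of Theorem 2.1* For $x\in\mathcal E^{\rm op}(\bar\pi)$ we have $x\in x+L^\perp\subset\mathcal F^{\rm op}(\bar\pi)$. Taking distances to the origin gives $d(0_n,\mathcal F^{\rm op}(\bar\pi))\le d(x,L^\perp)\le\|x\|$, and so

$$
d(0_n,\mathcal F^{\rm op}(\bar\pi))\le\rho\le e(\mathcal E^{\rm op}(\bar\pi),0_n).
\tag{4}
$$

If $\mathcal F^{\rm op}(\bar\pi)$ is bounded, then $L^\perp=\{0_n\}$ and $\mathcal F^{\rm op}(\bar\pi)$ is the convex hull of $\mathcal E^{\rm op}(\bar\pi)$. Hence $\rho=e(\mathcal E^{\rm op}(\bar\pi),0_n)=e(\mathcal F^{\rm op}(\bar\pi),0_n)$. All the assertions now follow from Theorem 3.1. □

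Theorem 3.1 also removes the boundedness assumption from [1, Corollary 5.1].

**Corollary 3.1** *For every $\bar\pi\in\Pi$,*

$$
\operatorname{lip}\vartheta^R(\bar\pi)=\operatorname{lip}\vartheta^R_{\bar c}(\bar b)+\operatorname{lip}\vartheta^R_{\bar b}(\bar c).
$$

**Remark 3.1** If the nominal feasible set has extreme points (that is, $L=\mathbb R^n$), or if the norm is Euclidean, then $d(x,L^\perp)=\|x\|$ for all $x\in L$. Thus $\rho=e(\mathcal E^{\rm op}(\bar\pi),0_n)$ in the two cases treated in [4].

In general, both inequalities in (4) can be strict. The next example adds one variable and one constraint to [1, Example 4.2].

**Example 3.1** Give $\mathbb R^3$ the norm $\|x\|=\max\{|2x_1+x_2|,|2x_1+3x_2|\}+|x_3|$, and consider

$$
\bar\pi:\quad\text{minimize } x_1\quad\text{subject to } -x_1\le-2,\quad -x_3\le1 .
$$

The optimal set is $\{x:x_1=2,\ x_3\ge-1\}$, and $L^\perp$ is the $x_2$-axis. Moreover, $\mathcal E^{\rm op}(\bar\pi)=\{(2,0,-1)'\}$ and $\Lambda(\bar\pi)=\{(1,0)'\}$, so $k^+=1$. The minimum of $\max\{|4+y|,|4+3y|\}$ is $2$, attained at $y=-2$. The three terms of (4) are therefore $2$, $3$ and $5$. Theorem 2.1 places $\operatorname{lip}\vartheta^R(\bar\pi)$ in $[3,6]$, and Theorem 3.1 shows that it equals $4$.

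## 4 Calmness Modulus Under Partial Perturbations

Corollary 3.1 and Theorem 4.1 of [1] also make assertions about calmness. They were not needed above, and we include direct proofs for completeness.

**Proposition 4.1** *Let $\bar\pi\in\Pi$.*

(i) *If some $\hat x$ satisfies $a_t'\hat x<\bar b_t$ for all $t\in T$, then $\operatorname{clm}\vartheta^R_{\bar c}(\bar b)=k^+$.*

(ii) *$\operatorname{clm}\vartheta^R_{\bar b}(\bar c)\ge d(0_n,\mathcal F^{\rm op}(\bar\pi))$.*

(iii) *If $\mathcal F^{\rm op}(\bar\pi)$ is bounded, then $\operatorname{clm}\vartheta^R_{\bar b}(\bar c)=e(\mathcal F^{\rm op}(\bar\pi),0_n)$.*

*Proof* Since $\operatorname{clm}\le\operatorname{lip}$, Theorem 2.1 leaves only the inequalities $\ge$ to be proved.

(i) Let $\mathbf 1$ be the vector of ones. For small $\varepsilon>0$, the problem $(\bar c,\bar b-\varepsilon\mathbf 1)$ is feasible, and hence solvable. Weak duality, applied with a multiplier attaining $k^+$, shows that its value is at least $\vartheta(\bar\pi)+\varepsilon k^+$.

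(ii) We combine multipliers in the manner of Mangasarian and Meyer [12]. Assume $\delta:=d(0_n,\mathcal F^{\rm op}(\bar\pi))>0$. Separating $\mathcal F^{\rm op}(\bar\pi)$ from the open ball of radius $\delta$ about the origin gives $u$ with $\|u\|_*=1$ and

$$
\min\{u'x:Ax\le\bar b,\ \bar c'x\le\vartheta(\bar\pi)\}=\delta .
$$

By duality, there are $\mu\in\mathbb R^T_+$ and $\sigma\ge0$ with $A'\mu+\sigma\bar c=-u$ and $-\bar b'\mu-\sigma\vartheta(\bar\pi)=\delta$. Take $\lambda\in\Lambda(\bar\pi)$. For small $\varepsilon>0$, the vector $(1-\varepsilon\sigma)\lambda+\varepsilon\mu$ is dual feasible for $(\bar c+\varepsilon u,\bar b)$, with dual objective value $\vartheta(\bar\pi)+\varepsilon\delta$. So this problem is solvable and its value is at least $\vartheta(\bar\pi)+\varepsilon\delta$.

(iii) The domain of $\vartheta^R_{\bar b}$ is the cone $-\operatorname{cone}\{a_t:t\in T\}$, and $\bar c$ is an interior point of it. Otherwise, a supporting hyperplane would give $y\ne0_n$ with $Ay\le0$ and $\bar c'y=0$, contradicting the boundedness of $\mathcal F^{\rm op}(\bar\pi)$. Take $x\in\mathcal F^{\rm op}(\bar\pi)$ of largest norm, and $u$ with $\|u\|_*=1$ and $u'x=\|x\|$. For small $\varepsilon>0$, the problem $(\bar c-\varepsilon u,\bar b)$ is solvable, with value at most $(\bar c-\varepsilon u)'x=\vartheta(\bar\pi)-\varepsilon\|x\|$. □

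## 5 Conclusions

For a finite linear program with fixed matrix, and the norms of Sect. 2.1, the Lipschitz moduli of the restricted optimal value at any solvable problem are $k^+$, $\rho$ and $k^++\rho$. Three observations account for these formulas:

- Weak duality bounds the difference of two optimal values directly, so there is no need to pass through calmness.
- Each cone $K_J$ has full dimension in $L\times\mathbb R^T$. The worst direction is therefore the difference of two solvable perturbations with a common optimal basis, even on the boundary of the domain.
- Every pair in $\mathcal E^{\rm op}(\bar\pi)\times\Lambda(\bar\pi)$ comes from a single basis. The two worst cases can thus occur together, which is why the partial moduli add.

## References

1. Gisbert, M.J., Cánovas, M.J., Parra, J., Toledo, F.J.: Lipschitz modulus of the optimal value in linear programming. J. Optim. Theory Appl. **182**, 133–152 (2019)
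2. Gisbert, M.J., Cánovas, M.J., Parra, J., Toledo, F.J.: Calmness of the optimal value in linear programming. SIAM J. Optim. **28**, 2201–2221 (2018)
3. Li, W.: Sharp Lipschitz constants for basic optimal solutions and basic feasible solutions of linear programs. SIAM J. Control Optim. **32**, 140–153 (1994)
4. Cánovas, M.J., Gisbert, M.J., Klatte, D., Parra, J.: Projection-based local and global Lipschitz moduli of the optimal value in linear programming. J. Optim. Theory Appl. **193**, 280–299 (2022)
5. Cánovas, M.J., López, M.A., Mordukhovich, B.S., Parra, J.: Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization. arXiv:1907.09985 (2019)
6. Walkup, D.W., Wets, R.J.-B.: Lifting projections of convex polyhedra. Pac. J. Math. **28**, 465–475 (1969)
7. Gal, T., Nedoma, J.: Multiparametric linear programming. Manag. Sci. **18**, 406–422 (1972)
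8. Williams, A.C.: Marginal values in linear programming. J. Soc. Ind. Appl. Math. **11**, 82–94 (1963)
9. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
10. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
11. Luenberger, D.G.: Optimization by Vector Space Methods. Wiley, New York (1969)
12. Mangasarian, O.L., Meyer, R.R.: Nonlinear perturbation of linear programs. SIAM J. Control Optim. **17**, 745–752 (1979)
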